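# The Approximation Threshold of Coresets for Graph Means: Beating Random Sampling Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

When a function on a graph is expensive to evaluate, its mean can be estimated from a weighted subset of vertices, chosen so that random walks started there are close to uniform. We determine how well such a subset can be chosen in polynomial time. Suppose that some nonnegative rule of sampling cost $B$ has normalized squared error $\mathcal E^*$. With budget $T$, our algorithm reaches expected error $\mathcal E^*+(1-\mathcal E^*)B/(B+T)+\varepsilon$, in nearly linear time for fixed walk length. Improving on this curve is NP-hard for every walk length, even with unit costs and even if the algorithm may use signed weights. In particular, heat ball packing with nonnegative weights has approximation threshold exactly 2. There are also regular graphs on which $K$ vertices give the exact mean of every band-limited function, while no efficient estimator with any constant multiple of $K$ queries improves on the uniform sample mean by a constant factor, unless NP = RP. Carathéodory's bound for exact rules is shown to be computationally optimal as well.

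## 1 INTRODUCTION

Polling a population, monitoring a sensor network and evaluating the loss of a model on a graph all call for the average of a function whose values are costly to obtain. The function usually varies slowly along the edges. One therefore hopes that a few well-placed samples will do the work of many random ones.

Linderman and Steinerberger [1] bounded the error of such an estimate by a quantity that depends only on the chosen vertices and weights. They called its minimization *heat ball packing*, and asked how good packings can be found quickly and with what guarantees. Vahidian, Mirzasoleiman and Cloninger [2] proposed a greedy method without correction steps and allowed vertices to have different costs. Their error bound is geometric, but its rate depends on the instance, and it is not compared with the best rule of the same cost. This leaves a basic question open. If a graph has an excellent small coreset, can an efficient algorithm take advantage of it?

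In this work we answer the question with matching upper and lower bounds. In the simplest case, suppose that $K$ vertices with positive weights have zero error. Then $M$ vertices with normalized squared error at most $K/(K+M)$ can be found efficiently, and improving this by any additive constant is NP-hard. On the hardest graphs, uniform random sampling already attains this error.

Section 2 discusses earlier work and Section 3 states the problem. Section 4 gives the algorithms, and Section 5 gives the matching hardness theorem. Section 6 treats arbitrary estimators, exact rules and signed weights. All proofs are in the Appendix.

## 2 RELATED WORK

The algorithm of [2] adapts the geodesic ascent of Campbell and Broderick [3]. Later constructions include low-discrepancy sequences on graphs [4], greedy sampling under a stochastic block model [5], and determinantal sampling on geometric graphs [6]. Positive quadrature in general function spaces is studied in [7, 8]. These works bound the error through spectral or structural properties of the instance. To our knowledge, no approximation ratio was known for heat ball packing.

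On the negative side, exact minimization of a kernel discrepancy over subsets is NP-hard [9]. Babecki and Shiroma [10] proved that it is NP-complete to decide whether a graph has an exact rule smaller than Carathéodory's bound. Foster, Karloff and Thaler [11] showed, under a quasi-polynomial hardness assumption, that sparse regression remains hard when both sparsity and residual are relaxed. Their residual does not match what algorithms achieve.

The closest sharp result is due to Paccagnan and Gairing [12], who determined the approximability of congestion costs, including a factor 2 in the quadratic case. There, each player chooses one strategy with weight one. Our lower bound has to allow arbitrary real weights, a larger support placed anywhere, and a matrix that is a power of a symmetric random walk. The reduction uses the idea of partition systems from the hardness of set cover [13].

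The algorithm combines several classical tools: Maurey's sampling argument [14], a multiplicative update with the majorization of Lee and Seung [15], a logarithmic potential in the style of Arimoto [16], and pipage rounding [17]. The greedy analysis follows the usual one for relaxed greedy algorithms [18].

## 3 GENERAL FRAMEWORK

Let $G=(V,E)$ have $n$ vertices, $m$ edges and a symmetric nonnegative adjacency matrix $A$. Loops are allowed unless the graph is called simple. Let $D$ be the degree matrix and $d_{\max}$ its largest entry. As in [1, 2], the walk matrix is
$$P=I+(A-D)/d_{\max},$$
which is symmetric and stochastic. We write $\mu_f$ and $\operatorname{Var}(f)$ for the mean and variance of $f$ at a uniformly random vertex, and $J=\mathbf 1\mathbf 1^T/n$.

**Definition 3.1.** For $0\le\lambda<1$, the band-limited space $P_\lambda$ is the span of the eigenvectors of $P$ whose eigenvalues exceed $\lambda$ in absolute value.

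**Definition 3.2.** A *rule* is a vector $w\in\mathbb R^V$, and its estimate of $\mu_f$ is $w^Tf$. It has $\|w\|_0$ nonzero entries. Given costs $C_v>0$, its cost is $C(w)=\sum_{w_v\ne0}C_v$. It is *exact* on a space $X$ if $w^Tf=\mu_f$ for all $f\in X$.

### 3.1 PROBLEM DEFINITION

Fix a walk length $\ell\ge1$. The normalized squared error of a rule is
$$\mathcal E(w)=n\left\|P^\ell w-\tfrac1n\mathbf 1\right\|^2 .$$
For $\lambda>0$ and $f\in P_\lambda$, the bound of [1, 2] reads
$$|w^Tf-\mu_f|\le\lambda^{-\ell}\|f\|\sqrt{\mathcal E(w)/n}.$$
We call $w$ *perfect* if $\mathcal E(w)=0$. Since $P$ is symmetric, this is equivalent to $Pw=\mathbf 1/n$, and hence to exactness on every $P_\lambda$.

Put $Q=nP^{2\ell}$. The *gain* of a rule and the optimal gain for budget $B$ are
$$F(w)=1-\mathcal E(w)=2\,\mathbf 1^Tw-w^TQw,\qquad F^*(B)=\max\{F(w):w\ge0,\ C(w)\le B\}.$$
With unit costs, computing $F^*(K)$ is the optimization problem of [2]. Heat ball packing [1] minimizes the *energy* $w^TQw$ subject to $\mathbf 1^Tw=1$ and $\|w\|_0\le K$. For such a $w$ we have $\max_\beta F(\beta w)=1/(w^TQw)$. Thus, with nonnegative weights, the minimum energy is $1/F^*(K)$.

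## 4 OPTIMIZATION ALGORITHM

Let $u$ attain $F^*(B)$. Optimality under scaling gives $\mathbf 1^Tu=u^TQu=F^*(B)$. Since $Q$ is entrywise nonnegative, $\sum_vu_v^2Q_{vv}\le F^*(B)$. By Cauchy–Schwarz,
$$\Big(\sum_vu_v\sqrt{C_vQ_{vv}}\Big)^2\le B\,F^*(B).\tag{1}$$
This lets us replace the budget constraint by a rank-one quadratic penalty. The same penalty pays for the variance introduced by rounding.

**Algorithm 1** (input: budget $T>0$ and accuracy $0<\varepsilon<1/3$)

1. Compute estimates $\hat Q_v\ge1$ with $Q_{vv}\le\hat Q_v\le(1+\varepsilon)Q_{vv}$ by random projection.
2. Put $\sigma_v=(C_v\hat Q_v)^{1/2}$ and $\tilde Q=Q+\sigma\sigma^T/T$.
3. Start from $z_v=1/\big(n(\hat Q_v+\sigma_v^2/T)\big)$. Apply the simultaneous update $z_v\leftarrow z_v/(\tilde Qz)_v$ a total of $L=\lceil2\varepsilon^{-1}\ln(2n)\rceil$ times.
4. Put $p_v=\min\{1,\ Tz_v(\hat Q_v/C_v)^{1/2}/\sigma^Tz\}$ and $\xi=p$.
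5. While two coordinates $\xi_u,\xi_v$ lie in $(0,1)$, move $\xi$ along $\pm(\delta_u/C_u-\delta_v/C_v)$ until one of them reaches $0$ or $1$. Choose the sign randomly so that the move has mean zero.
6. Put $w_v=\xi_vz_v/p_v$, and return the nonnegative multiple of $w$ with the largest gain.

**Theorem 1.** *Algorithm 1 uses $O((n+m)\ell\varepsilon^{-2}\log(n/\varepsilon))$ arithmetic operations. It returns $w\ge0$ with $C(w)\le T+\max_vC_v$. For unit costs and integer $T$, it has $\|w\|_0\le T$. For every $B\ge0$,*
$$\mathbb E\,F(w)\ \ge\ (1-3\varepsilon)\,\frac{T}{T+B}\,F^*(B).$$
*A deterministic version has the same guarantee in time polynomial in $n,\ell$ and $1/\varepsilon$. For arbitrary costs, $n^{O(1/\varepsilon)}$ runs of it give a rule with $C(w)\le B$ and $F(w)\ge(\frac12-2\varepsilon)F^*(B)$.*

The proof is in Appendix A. The running time does not depend on the size of the coreset, and no eigenvector is computed.

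### 4.1 GREEDY OPTIMIZATION WITH SELECTION COST

Sometimes the budget is not known in advance. Starting from $w=0$, consider the step
$$w\leftarrow\alpha w+\beta\delta_v,\qquad (v,\alpha,\beta)\in\operatorname*{arg\,max}_{v\in V,\ \alpha,\beta\ge0}\ \frac{F(\alpha w+\beta\delta_v)-F(w)}{C_v}.\tag{2}$$
With equal costs, this is the geodesic step used in [2, 3]. With unequal costs, it replaces the slack parameter of [2] by gain per unit cost.

**Theorem 2.** *After any number of steps (2), let $T$ be the sum of their costs. For every $B>0$,*
$$F(w)\ge\frac{T}{T+4B}F^*(B).$$
*If a perfect nonnegative rule of cost $B$ exists, then $\mathcal E(w)\le B/(B+T)$.*

## 5 THEORETICAL ASPECTS

From now on all costs equal one. The main theorem shows that Theorem 1 and the second bound of Theorem 2 are the best possible.

**Theorem 3.** *Fix $\ell\ge1$ and $\varepsilon>0$. Given a simple unweighted graph and an integer $K$, it is NP-hard to distinguish between the following cases.*

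- ***Yes:*** *the uniform rule on some $K$ vertices is perfect.*
- ***No:*** *every $w\in\mathbb R^V$ satisfies*
$$\mathcal E(w)\ \ge\ \frac{K}{K+\|w\|_0}-\varepsilon .$$

*For $\ell=1$, this holds on regular graphs of degree $n/K$, where the degree is bounded in terms of $\varepsilon$.*

On these regular graphs $Q_{vv}=K$ for every $v$. Draw $M$ independent uniform vertices and give each the weight $1/(M+K-1)$. The expected error is $(K-1)/(K-1+M)$. So a method that never looks at the edges matches the bound.

The proof, in Appendices B and C, has three parts. First, a satisfiability instance is encoded as a set system in which inconsistent choices contribute pairwise independent noise. Second, the error is bounded below separately at each constraint, over all real weights. This prevents large cancelling weights in one region from helping elsewhere. Third, the set system is turned into a symmetric walk in which no other vertex is useful. In the regular case this is done by tensoring the system with its dual.

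**Corollary 4.** *Fix integers $\ell,t\ge1$ and $0<\varepsilon<1$.*

*(a) For each rational $a\in(0,1]$, it is NP-hard to distinguish $F^*(K)\ge a$ from the case that $F(w)\le a\frac{t}{t+1}+\varepsilon$ for all real $w$ with $\|w\|_0\le tK$.*

*(b) Using $tK$ vertices, one can come within a factor $1+1/t+\varepsilon$ of the least energy of a nonnegative $K$-vertex rule in polynomial time. Coming within a factor $1+1/t-\varepsilon$ is NP-hard.*

*(c) Suppose we are given vectors of a common norm $\rho$ and with mean zero, some $K$ of which sum to zero. It is NP-hard to find an affine combination of $tK$ of them with squared norm at most $(1-\varepsilon)\rho^2/(tK)$.*

Part (b) with $t=1$ gives the threshold 2. In part (c), a random average has expected squared norm $\rho^2/(tK)$. Hence Maurey's bound [14] is computationally optimal, including its constant.

The hardness also holds for small coresets and large budgets if the degree is allowed to grow. Replacing each vertex by many twins preserves both cases and makes $K\le n^\gamma$, for any fixed $\gamma>0$. In addition, the reduction for $\ell=1$ raises the input size to the power $O(\log(1/\varepsilon))$. So one may take $\varepsilon=2^{-(\log n)^{1-\gamma}}$, unless NP has quasi-polynomial time algorithms.

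## 6 CONSEQUENCES FOR MEAN ESTIMATION

### 6.1 ARBITRARY ESTIMATORS

Since $\mathcal E$ only gives an upper bound on the estimation error, a different kind of estimator might seem able to avoid Theorem 3. We therefore allow any randomized polynomial-time procedure. It sees the graph, queries values of $f$ adaptively to any requested number of binary digits, and outputs a number $\hat\mu_f$.

**Theorem 5.** *Fix an integer $t\ge1$, a rational $\lambda\in[0,1)$ and $0<\varepsilon<1$. Consider inputs $(G,K)$ for which the uniform rule on some $K$ vertices is exact on $P_\lambda$. Unless $\mathrm{NP}=\mathrm{RP}$, no such procedure makes at most $M=tK$ queries and achieves, on all these inputs,*
$$\mathbb E(\hat\mu_f-\mu_f)^2\le(1-\varepsilon)\frac{\operatorname{Var}(f)}{M}\qquad\text{for all }f\in P_\lambda .$$
*For $\lambda=0$, this holds on simple unweighted regular graphs of bounded degree.*

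The mean of $M$ independent uniform samples has mean square error exactly $\operatorname{Var}(f)/M$, for every function on every graph.

### 6.2 EXACT RULES

If $\dim P_\lambda=d$, Carathéodory's theorem gives an exact positive rule on at most $d$ vertices [19]. It can be computed from a basis of $P_\lambda$ by linear programming. The hardness result of [10] separates $d-1$ from $d$. We separate $d/t$ from $d$.

**Theorem 6.** *Fix an integer $t\ge2$ and a rational $\lambda\in[0,1)$. Given a weighted graph with $d=\dim P_\lambda$, it is NP-hard to distinguish between the following cases.*

- *The uniform rule on some set of at most $d/t$ vertices is exact on $P_\lambda$.*
- *No real rule on fewer than $d$ vertices is exact on $P_\lambda$.*

### 6.3 SIGNED WEIGHTS

The formulation in [1] does not require nonnegative weights. Every rule with $\mathbf 1^Tw=1$ has energy at least $1$, and a single vertex has energy at most $n$. When the optimum may be signed, this trivial factor is essentially the best possible.

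**Theorem 7.** *Fix $\ell=1$, an integer $t\ge1$ and $0<\varepsilon<1$. Consider real rules with $\mathbf 1^Tw=1$ on a weighted graph. It is NP-hard to distinguish whether some rule on $K$ vertices has energy at most $2$, or every rule on at most $tK$ vertices has energy at least $n^{1-\varepsilon}$.*

Theorems 5–7 are proved in Appendix D.

## 7 DISCUSSION AND CONCLUSIONS

We have found the worst-case trade-off between sampling cost and error that efficient algorithms can achieve for the objective of [1, 2]. A nearly linear time method attains it. When a perfect nonnegative rule exists, so does the correction-free greedy method, and correction steps cannot improve its guarantee. The restriction to nonnegative weights in [2] changes the approximation threshold from $n^{1-o(1)}$ to $2$.

These are worst-case results, and we report no experiments. They are consistent with the gains over random sampling observed on clustered and geometric graphs [2, 5, 6]. The graphs in Theorems 6 and 7, and in Theorem 5 for $\lambda>0$, are weighted and have loops. We do not know whether Theorem 5 holds when $t$ is a fixed power of $n$.

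## A Proofs of Theorems 1 and 2

### Proof of Theorem 1

**Running time.** We have $Q_{vv}=n\|P^\ell\delta_v\|^2\ge1$. Apply $P^\ell$ to $O(\varepsilon^{-2}\log(n/\varepsilon))$ random sign vectors. By the Johnson–Lindenstrauss lemma [20], this gives all the estimates in Step 1 with probability at least $1-\varepsilon$. Each update in Step 3 takes $2\ell$ multiplications by $P$ and $O(n)$ further operations. Step 5 makes at most $n$ moves.

The returned gain is always nonnegative. So we may assume that Step 1 succeeds, at the price of a factor $1-\varepsilon$.

**The relaxation.** Let $\tilde F(z)=2\,\mathbf 1^Tz-z^T\tilde Qz$ and $\rho=\max_{z\ge0}\tilde F(z)>0$. If $u$ attains $F^*(B)$, then (1) gives
$$\tilde F(su)\ge F^*(B)\big(2s-s^2(1+(1+\varepsilon)B/T)\big).$$
Optimizing over $s\ge0$ yields
$$\rho\ge\frac{T}{T+(1+\varepsilon)B}F^*(B).\tag{3}$$

**The iteration.** Let $z>0$, $g=\tilde Qz$ and $z'_v=z_v/g_v$. The matrix $\tilde Q$ is symmetric and entrywise nonnegative. Summing $2h_uh_v\le h_u^2z_v/z_u+h_v^2z_u/z_v$ against its entries gives
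$$h^T\tilde Qh\le\sum_vh_v^2g_v/z_v\qquad\text{for every }h.$$
Taking $h=z'-z$, we obtain
$$\tilde F(z')\ge\tilde F(z)+\sum_v\frac{z_v(1-g_v)^2}{g_v}=\mathbf 1^Tz'.$$
So $\tilde F$ does not decrease, and every iterate after the initial one satisfies
$$z^T\tilde Qz\le\mathbf 1^Tz\le\tilde F(z).\tag{4}$$
The initial point satisfies (4) too, because $z^T\tilde Qz\le n\sum_vz_v^2\tilde Q_{vv}\le\mathbf 1^Tz$.

Let $y\ge0$ maximize $\tilde F$, so that $\mathbf 1^Ty=y^T\tilde Qy=\rho$. By Jensen's inequality, Cauchy–Schwarz for the positive semidefinite form $\tilde Q$, and (4),
$$\sum_v\frac{y_v}\rho\ln\frac{z'_v}{z_v}\ \ge\ -\ln\frac{y^T\tilde Qz}{\rho}\ \ge\ \frac12\ln\frac{\rho}{z^T\tilde Qz}\ \ge\ \frac12\ln\frac\rho{\tilde F(z)}.$$
We always have $z'_v\le1/\tilde Q_{vv}$, which is at most $2n$ times the initial value of $z_v$. Summing over the $L$ updates, the final point satisfies
$$\tilde F(z)\ge(2n)^{-2/L}\rho\ge(1-\varepsilon)\rho.\tag{5}$$

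**The rounding.** We have $\sum_vC_vp_v\le T$, and Step 5 preserves $\sum_vC_v\xi_v$. It ends with at most one fractional coordinate, which proves both bounds on the cost.

Put $b_v=z_v/p_v$ and
$$\Psi(\xi)=\sum_v\xi_v(2b_v-b_v^2Q_{vv})-\sum_{u\ne v}\xi_u\xi_vb_ub_vQ_{uv}.$$
Since $\xi_v^2\le\xi_v$, the rule $w_v=b_v\xi_v$ has $F(w)\ge\Psi(\xi)$. At the start,
$$\Psi(p)\ge F(z)-\sum_{p_v<1}\frac{z_v^2\hat Q_v}{p_v}\ge F(z)-\frac{(\sigma^Tz)^2}T=\tilde F(z).$$
As $Q_{uv}\ge0$, the function $\Psi$ is convex along every direction used in Step 5. Its expectation therefore does not decrease. Together with (3), (5) and the failure probability of Step 1, this proves the guarantee.

For the deterministic version, compute $Q$ exactly and always move to the endpoint with the larger value of $\Psi$.

**An exact budget.** The argument above applies to any principal submatrix of $Q$. It also allows zero costs, if we set $p_v=1$ when $C_v=0$. Let $u$ attain $F^*(B)$ and put $k=\lceil1/\varepsilon\rceil$. If $\|u\|_0\le k$, guess its support and run the algorithm there with zero costs.

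Otherwise, guess the set $W$ of the $k$ most expensive vertices in the support. Guess also a vertex $v\in W$ with $u_v^2Q_{vv}\le\varepsilon F^*(B)$. Optimality gives $(Qu)_v=1$, so
$$F(u-u_v\delta_v)=F^*(B)-u_v^2Q_{vv}\ge(1-\varepsilon)F^*(B).$$
Keep the vertices of $W\setminus\{v\}$, with their costs reset to zero, and the vertices outside $W$ of cost at most $\min_{v'\in W}C_{v'}$. Run the algorithm with $T=B-\sum_{v'\in W}C_{v'}>0$. The rule $u-u_v\delta_v$ now costs at most $T$, so the output has gain at least $\frac12(1-3\varepsilon)(1-\varepsilon)F^*(B)$. The output exceeds $T$ by at most $C_v$, so its true cost is at most $B$. ∎

### Proof of Theorem 2

If $F^*(B)=0$ there is nothing to prove. Let $r=\mathbf 1-Qw$. Each iterate is optimally scaled, so $w^Tr=0$. Put
$$\theta=\max_v\frac{\max(r_v,0)^2}{C_vQ_{vv}}.$$
For $r_v>0$, the choice $\alpha=1$, $\beta=r_v/Q_{vv}$ gains $r_v^2/Q_{vv}$. Hence a step (2) of cost $c$ gains at least $c\theta$.

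Let $u$ attain $F^*=F^*(B)$ and put $\Gamma=F^*-F(w)$. By (1), $u^Tr\le\sqrt{\theta BF^*}$. By concavity, $\Gamma\le2(u-w)^Tr=2u^Tr$. As long as $\Gamma$ stays positive, a step therefore reduces it by at least $c\Gamma^2/(4BF^*)$, and increases $1/\Gamma$ by at least $c/(4BF^*)$. Initially $\Gamma=F^*$, so $\Gamma\le4BF^*/(4B+T)$.

If $u$ is perfect, then $F^*=1$, $Qu=\mathbf 1$ and $u^Tr=1-\mathbf 1^Tw=\Gamma$. This removes the factor 4. ∎

## B Auxiliary Lemmas

**Lemma 8.** *For each $0<\varepsilon<1$ there are integers $s,g$ and a polynomial-time map from 3SAT formulas to families $(S_h)_{h\in H}$ of subsets of a set $\Omega$, with the following properties.*

1. *$H$ is divided into an even number $k$ of groups of size $g$, and $|\Omega|=ks$. Each set has $s$ elements, and each element lies in $g$ sets.*
2. *Each group has a marked element, which lies in exactly the sets of that group.*
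3. *If the formula is satisfiable, some choice of one set from each group partitions $\Omega$.*
4. *If it is not, then every $x\in\mathbb R^H$ satisfies, for uniform $\omega\in\Omega$,*
$$\mathbb E_\omega\Big(1-\sum_hx_h\mathbf 1_{S_h}(\omega)\Big)^2\ge\frac{k}{k+\|x\|_0}-\varepsilon.$$

*Proof.* We use the following consequence of the PCP theorem and parallel repetition [13, Section 2; 21]. A 3SAT formula can be transformed in polynomial time into one in which each clause has three distinct variables and each variable occurs in five clauses, with the property below.

Let $U$ be the set of $r$-tuples of clauses and $Y$ the set of $r$-tuples of variables. Join $u$ to $y$ if $y_i$ occurs in $u_i$ for every $i$. A label of $u$ consists of a satisfying assignment for each of its clauses, and a label of $y$ is an element of $\{0,1\}^r$. An edge is satisfied when the label of $u$ projects to that of $y$. If the original formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies at most a fraction $\delta=2^{-cr}$ of the edges, where $c>0$ is absolute.

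Choose $r=O(\log(2/\varepsilon))$ so that $\delta\le\varepsilon^5/16$. Using two disjoint copies of the transformed formula makes $k=|U|$ even. For each clause, list twice each of the three assignments that make exactly one literal true. A clause then has ten labels, and each of its variables is true in five of them. This does not change the fraction of edges that can be satisfied. Each $u$ now has $g=10^r$ labels, and along any edge each label of $y$ has $g/2^r$ preimages.

**Construction.** Each $u$ has $3^r$ neighbors and each $y$ has $q=5^r$. Index the neighbors of $y$ as $u(y,j)$ with $j\in\mathbb F_q$, and let $\pi_{y,j}$ be the projection on that edge. Identify $\{0,1\}^r$ with a subset $\Sigma$ of $\mathbb F_q$. Let $H$ consist of the pairs $(u,a)$, where $a$ is a label of $u$, grouped by $u$. Define $\Omega=Y\times\mathbb F_q^2$ and
$$S_{(u,a)}=\{(y,\alpha,\beta):\ \text{for some } j,\ \ u(y,j)=u\ \text{ and }\ \alpha+\beta\,\pi_{y,j}(a)=j\}.$$

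Each edge at $u$ contributes $q$ elements, so $s=3^rq$ and $|\Omega|=ks$. Given $(y,\alpha,\beta)$, each $b\in\Sigma$ determines $j=\alpha+\beta b$ and contributes $g/2^r$ sets containing that element. This proves property 1. The element $(y,j,0)$ lies in exactly the sets of the group $u(y,j)$, which proves property 2.

Suppose a labeling satisfies every edge and gives $y$ the label $b$. Then $(y,\alpha,\beta)$ lies in the chosen set of $u(y,j)$ precisely when $j=\alpha+\beta b$. This proves property 3.

**The error at one constraint.** For property 4, put $t=\|x\|_0/k$. We may assume $0<t\le1/\varepsilon$, since the claim is otherwise trivial. Let
$$\Lambda_u=\{a:x_{(u,a)}\ne0\},\qquad t_y=\mathbb E_j|\Lambda_{u(y,j)}|.$$
By regularity, $\mathbb E_yt_y=t$.

Fix $y$. Let $\theta_b$ be the fraction of indices $j$ with $b\in\pi_{y,j}(\Lambda_{u(y,j)})$, so that $\sum_b\theta_b\le t_y$. Call $y$ *good* if every $\theta_b$ is at most $\eta=\varepsilon/2$, and *bad* otherwise. Put
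$$X_{j,b}=\sum_{a:\,\pi_{y,j}(a)=b}x_{(u(y,j),a)},\qquad \nu_b=\mathbb E_jX_{j,b},\qquad \nu=\sum_b\nu_b.$$
At $(y,\alpha,\beta)$, the function $\sum_hx_h\mathbf 1_{S_h}$ equals $\sum_{b\in\Sigma}X_{\alpha+\beta b,\,b}$. For uniform $(\alpha,\beta)$, the indices $\alpha+\beta b$ are uniform and pairwise independent. The mean squared error over the elements above $y$ is therefore
$$e_y=(1-\nu)^2+\sum_b\big(\mathbb E_jX_{j,b}^2-\nu_b^2\big).$$

If $\theta_b=0$, the corresponding term vanishes. Otherwise Cauchy–Schwarz gives $\mathbb E_jX_{j,b}^2\ge\nu_b^2/\theta_b$. For good $y$ with $t_y>0$, it follows that
$$e_y\ge(1-\nu)^2+(1-\eta)\sum_{\theta_b>0}\frac{\nu_b^2}{\theta_b}\ge(1-\eta)\Big((1-\nu)^2+\frac{\nu^2}{t_y}\Big)\ge\frac{1-\eta}{1+t_y}.$$
If $t_y=0$, then $e_y=1$ and the final bound still holds.

**Few constraints are bad.** Let $p$ be the fraction of bad $y$. Give each bad $y$ a label $b$ with $\theta_b>\eta$. Give each $u$ with $\Lambda_u\neq\emptyset$ a uniformly random label from $\Lambda_u$, and label the remaining vertices arbitrarily. By Cauchy–Schwarz, the expected fraction of satisfied edges at a bad $y$ is at least $\theta_b^2/t_y$. Applying Cauchy–Schwarz once more,
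$$\delta\ge\eta^2\,\mathbb E_y\big[\mathbf 1_{y\text{ bad}}/t_y\big]\ge\eta^2p^2/t.$$
Thus $p\le\varepsilon/2$. By Jensen's inequality,
$$\mathbb E_ye_y\ge\mathbb E_y\frac1{1+t_y}-\eta-p\ge\frac1{1+t}-\varepsilon.\qquad∎$$

The next lemma is a simple form of the universality result in [10].

**Lemma 9.** *Given a rational subspace $X\subseteq\mathbb R^n$ containing $\mathbf 1$ and a rational $\lambda\in[0,1)$, one can construct in polynomial time a weighted graph with $P_\lambda=X$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $X$. Its entries lie in $[-1,1]$, so
$$A=\lambda I+(1-\lambda)\frac{\mathbf 1\mathbf 1^T+\Pi}{n+1}$$
is symmetric, nonnegative and stochastic. Hence $P=A$. Its eigenvalues exceed $\lambda$ on $X$ and equal $\lambda$ on $X^\perp$. ∎

The last lemma uses the rank extractor of Gabizon and Raz [22].

**Lemma 10.** *Let $W$ be an $n\times n$ integer matrix with entries in $[-n,n]$. Let $Z$ be the $M\times n$ matrix $Z_{ij}=\theta^{ij}$, where $\theta=(2n^3)^n+1$. Then $Z$ is injective on the span of any set of at most $M$ columns of $W$.*

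*Proof.* Let $W'$ consist of $r\le M$ independent columns, and let $Z'$ consist of the first $r$ rows of $Z$. Regard $\theta$ as a variable. By Cauchy–Binet,
$$\det(Z'W')=\sum_{I}\det(Z'_I)\det(W'_I),$$
where $I=\{j_1<\dots<j_r\}$ ranges over the $r$-subsets of $\{1,\dots,n\}$. The polynomial $\det Z'_I$ is monic of degree $\sum_ii\,j_i$.

Among the row bases of $W'$, the one chosen greedily from the last row upward dominates all others coordinatewise. Its leading term cannot cancel, so $\det(Z'W')$ is a nonzero integer polynomial. Its coefficients have absolute value at most $2^n(r!)^2n^r\le(2n^3)^n$. By Cauchy's bound, the chosen $\theta$ is not a root. ∎

## C Proofs of Theorem 3 and Corollary 4

### Regular graphs with $\ell=1$

Take the system of Lemma 8, and let $V=H\times\Omega\times\{0,1\}$. Join $(h,\omega,i)$ to $(h',\omega',1-i)$ when $\omega'\in S_h$ and $\omega\in S_{h'}$. This graph is simple and $sg$-regular. With $K=2k^2$, it has $n=Ksg$ vertices.

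In the satisfiable case, take the $K$ vertices $(h,\omega,i)$ in which $h$ belongs to the partition and $\omega$ is marked. The neighborhood of such a vertex is
$$(\text{the group marked by }\omega)\times S_h\times\{1-i\}.$$
These neighborhoods partition $V$, so the uniform rule on the $K$ vertices is perfect.

In the unsatisfiable case, fix $w$ and a pair $(h',i')$. Then
$$n(Pw)(h',\omega',i')=\sum_hx_h\mathbf 1_{S_h}(\omega'),\qquad x_h=K\sum_{\omega\in S_{h'}}w(h,\omega,1-i').$$
Each vertex in the support of $w$ contributes to $g$ of the $2kg$ pairs $(h',i')$. So the average of $\|x\|_0$ over these pairs is at most $\|w\|_0/(2k)$. Since $\mathcal E(w)$ is the average of $(1-nPw)^2$ over $V$, Lemma 8 and Jensen's inequality give
$$\mathcal E(w)\ge\frac{k}{k+\|w\|_0/(2k)}-\varepsilon=\frac K{K+\|w\|_0}-\varepsilon.\qquad∎$$

### Arbitrary $\ell$

Apply Lemma 8 with $\varepsilon/2$. Put $K=k$ and $M=\lceil K/\varepsilon\rceil$. Choose an integer $R\ge4M$, of polynomial size, such that $\gamma=2\sqrt{g/R}$ satisfies
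$$(M+g)/R+32\ell\gamma\le\varepsilon/2.\tag{6}$$

The vertex set consists of $H$ and $R$ copies of $\Omega$. Join $h$ to every copy of every element of $S_h$. Pair up the groups, and join paired groups completely. Vertices of $H$ have degree $\Delta=Rs+g=d_{\max}$, all other vertices have degree $g$, and $n=K\Delta$.

In the satisfiable case, the neighborhoods of the $K$ chosen vertices of $H$ partition $V$. The uniform rule on them is perfect.

Now suppose that the formula is unsatisfiable. We may assume $\|w\|_0\le M$ and $\mathcal E(w)\le1$, since the claim is otherwise trivial. Write $w=x+\psi$, where $x$ is supported on $H$ and $\psi$ on the copies of $\Omega$. Put $\varphi=\sum_hx_h\mathbf 1_{S_h}$. Let $\Phi$ equal $\varphi/\Delta$ on each copy of $\Omega$ and zero on $H$.

We first show that $P^\ell w$ is close to $\Phi+\psi$. Let $\Pi$ be the coordinate projection onto the copies of $\Omega$. The diagonal blocks of $P-\Pi$ have norm at most $g/\Delta$, and its off-diagonal block has norm at most $\sqrt{Rsg}/\Delta$. Hence $\|P-\Pi\|\le\gamma$. Both matrices are contractions, so $\|P^j-\Pi\|\le j\gamma$ for $j\ge1$.

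The vector $Px$ agrees with $\Phi$ outside $H$. At $h\in H$, it equals $\varphi(\omega)/\Delta$, where $\omega$ is the marked element of the paired group. Therefore $\|Px-\Phi\|\le\sqrt{g/R}\,\|\Phi\|$, and
$$\|P^\ell w-\Phi-\psi\|\le\ell\gamma(\|\Phi\|+\|\psi\|).$$

Since $\psi$ meets at most $M$ copies of $\Omega$,
$$|\langle\Phi,\psi\rangle|\le\sqrt{M/R}\,\|\Phi\|\|\psi\|\le\tfrac12\|\Phi\|\|\psi\|.$$
This gives $\|\Phi\|+\|\psi\|\le2\|\Phi+\psi\|$. We also have $\|P^\ell w\|\le2/\sqrt n$ and $\ell\gamma\le1/4$. It follows that $\|\Phi+\psi\|\le4/\sqrt n$, and so $\|P^\ell w-\Phi-\psi\|\le8\ell\gamma/\sqrt n$. Consequently,
$$n\|\Phi+\psi-\tfrac1n\mathbf 1\|^2\le\big(\sqrt{\mathcal E(w)}+8\ell\gamma\big)^2\le\mathcal E(w)+32\ell\gamma .$$

For a lower bound on the left side, restrict to $R-M$ copies on which $\psi$ vanishes. Lemma 8 gives
$$n\|\Phi+\psi-\tfrac1n\mathbf 1\|^2\ge\frac{(R-M)s}{\Delta}\,\mathbb E_\omega(1-K\varphi(\omega))^2\ge\frac K{K+\|w\|_0}-\frac\varepsilon2-\frac{M+g}R.$$
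Together with (6), the last two displays prove the theorem. ∎

### A homogeneous form

Consider the regular graphs above, and put $N=P-J$. Then $\mathcal E(w)=(1-\mathbf 1^Tw)^2+n\|Nw\|^2$. In the Yes case, the uniform rule $u$ on $K$ vertices satisfies $Nu=0$.

Given $t\ge1$ and $\eta>0$, choose the accuracy in Theorem 3 so that, in the No case, $\mathcal E(w)\ge1/(1+t+\eta)$ whenever $\|w\|_0\le tK$. Applying this to the best multiple of $w$ gives
$$n\|Nw\|^2\ge\frac{(\mathbf 1^Tw)^2}{t+\eta}\qquad\text{whenever }\|w\|_0\le tK.\tag{7}$$

### Proof of Corollary 4

(a) Take the graph constructed for arbitrary $\ell$, and add isolated vertices until there are $n'=\lfloor n/a\rfloor$ vertices. Then $a'=n/n'$ lies in $[a,a+1/n]$. The part $w_1$ of a rule on the original graph contributes $a'F(w_1/a')$ to the new gain. Each sampled isolated vertex contributes at most $1/n'$, for a total of at most $t/\Delta$. The claim follows from Theorem 3 with accuracy $\varepsilon/2$ and $R$ large enough.

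(b) The energy of a normalized rule is the reciprocal of the gain of its best multiple. Apply the deterministic version of Theorem 1 with $T=tK$ and $B=K$, and part (a) with $a=1$.

(c) The columns of $N$ have mean zero and squared norm $\rho^2=(K-1)/n$. In the Yes case, $K$ of them sum to zero. In the No case, (7) shows that every affine combination of $tK$ of them has squared norm at least $\rho^2/(K(t+\eta))$. Take $\eta$ small. ∎

## D Proofs of Theorems 5, 6 and 7

Each proof starts from the regular graphs of Appendix C.

### Proof of Theorem 5

First let $\lambda=0$. Choose a rational $\eta>0$ with $1/(t+2\eta)>(1-\varepsilon/2)/t$, and arrange that (7) holds in the No case. Let $\zeta_0\in\mathbb R$ and $\zeta\in\mathbb R^n$ be independent standard Gaussians, and put
$$f=\eta^{-1/2}\zeta_0\mathbf 1+\sqrt n\,N\zeta .$$
Then $f\in P_0$, $\mu_f=\eta^{-1/2}\zeta_0$ and $\mathbb E\operatorname{Var}(f)=\operatorname{tr}N^2=K-1$.

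The conditional variance of $\mu_f$, given the values of $f$ on a set $S$, is
$$\mathcal V(S)=\min_{\operatorname{supp}w\subseteq S}\ \Big[\eta^{-1}(1-\mathbf 1^Tw)^2+n\|Nw\|^2\Big].$$
It does not depend on the observed values, and it can be computed exactly in polynomial time. In the No case, (7) gives
$$\mathcal V(S)\ge\frac1{t+2\eta}>\frac{1-\varepsilon/2}t\qquad\text{for all }|S|\le tK.\tag{8}$$

Suppose that a procedure as in the theorem exists. Run it on $f$, stopping it if it exceeds its time or query limit. Let $S$ be the set it queries, and accept if $\mathcal V(S)\le(1-\varepsilon/2)/t$. By (8), a No instance is never accepted.

On a Yes instance, condition on the procedure's coins and on the exact values at the queried vertices. Each query is determined by the coins and the earlier values. So the conditional law of $f$ is its Gaussian law given $f|_S$, and
$$\mathbb E\,\mathcal V(S)\le\mathbb E(\hat\mu_f-\mu_f)^2\le(1-\varepsilon)\frac{K-1}{tK}\le\frac{1-\varepsilon}t.$$
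By Markov's inequality, we accept with probability at least $\varepsilon/2$.

The procedure reads polynomially many digits, and each $f(v)$ has a bounded density. Sampling the Gaussians to sufficiently high polynomial precision therefore reproduces the run, except with exponentially small probability. Hence 3SAT lies in RP.

For $\lambda>0$, use Lemma 9 to realize the same space of functions as $P_\lambda$ of a weighted graph, and give that graph to the procedure. ∎

### Proof of Theorem 6

Arrange (7) with $\eta=1$. Put $M=tK$ and $W=nN=KA-\mathbf 1\mathbf 1^T$. This is an integer matrix with entries in $[-n,n]$, and $W\mathbf 1=0$.

If $\operatorname{rank}W<M$, Carathéodory's theorem gives a probability vector $w$ with $\|w\|_0\le M$ and $Ww=0$. By (7), the formula is then satisfiable and the instance is decided. So assume $\operatorname{rank}W\ge M$.

Take $Z$ from Lemma 10, and let $X$ be the span of $\mathbf 1$ and the rows of $ZW$. By that lemma the rows are independent, and they are orthogonal to $\mathbf 1$. Hence $d=\dim X=M+1$. Use Lemma 9 to construct a graph with $P_\lambda=X$.

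A rule is exact on $X$ if and only if $\mathbf 1^Tw=1$ and $ZWw=0$. In the Yes case, $u$ is such a rule and has $K\le d/t$ vertices. In the No case, suppose that an exact rule has $\|w\|_0\le d-1=M$. Lemma 10 gives $Ww=0$, which contradicts (7). ∎

### Proof of Theorem 7

Let the regular graph have vertex set $V_0$, of size $n_0$, and parameter $K_0$. Arrange (7) with $2t$ in place of $t$ and with $\eta=1$. Put $K=K_0+1$. Add a vertex $o$ and a set $V_1$ of $n_1=n_0^{\lceil2/\varepsilon\rceil}$ vertices.

Let $b$ equal $1$ on $V_0$ and $1/2$ at $o$, and extend $N$ by zero to $o$. Define a symmetric matrix $P'$ as follows. Its block on $V_0\cup\{o\}$ is
$$\frac{bb^T}{n_0+1/2}+\frac N2 .$$
For $v\in V_1$, set $P'_{ov}=P'_{vo}=1/(2n_1)$ and $P'_{vv}=1-1/(2n_1)$. All other entries are zero. The entries of $N$ are at least $-1/n_0$, so $P'$ is nonnegative. Its rows sum to one, so it is the walk matrix of a weighted graph on $n=n_0+n_1+1$ vertices.

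In the Yes case, $w=2\delta_o-u$ has total weight one and $K$ nonzero entries. The vector $P'w$ is the uniform distribution on $V_1$, so the energy is $n/n_1\le2$.

In the No case, let $\mathbf 1^Tw=1$ and $\|w\|_0\le tK\le2tK_0$. Put $e=\|P'w\|$. Let $x$ be the restriction of $w$ to $V_0$, and let $\alpha$ and $\beta$ be the total weights on $V_0$ and $V_1$. On $V_0$,
$$P'w=\frac{\alpha+w_o/2}{n_0+1/2}\,\mathbf 1+\frac{Nx}2,$$
and the two summands are orthogonal. The second summand and (7) give $|\alpha|\le2\sqrt{(2t+1)n_0}\,e$. The first then gives $|w_o|\le2|\alpha|+4\sqrt{n_0}\,e$.

For $v\in V_1$ we have $(P'w)_v=w_o/(2n_1)+(1-1/(2n_1))w_v$. Summing over the support of $w$ in $V_1$ gives $|\beta|\le|w_o|+2\sqrt{2tK_0}\,e$. Therefore
$$1=\alpha+w_o+\beta\le O(\sqrt{tn_0})\,e.$$
The energy $ne^2$ is thus $\Omega(n/(tn_0))$. Since $n_0\le n^{\varepsilon/2}$, it is at least $n^{1-\varepsilon}$ on all sufficiently large instances. ∎
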